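# The BSP-Tree Posterior Is Nearly Minimax under Level-Set Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Binary Space Partitioning (BSP)-Tree process replaces the axis-aligned cuts of the Mondrian process by oblique ones. However, what this gains for posterior inference has not been quantified. In this work, we relate the gain to the curvature of level sets. In every dimension $d\ge2$, a function whose level sets have finite integrated area and absolute curvature is approximated by one oblique tree with $N$ constant leaves at order $N^{-2/(d+1)}$, in $L^q$ for $1\le q<(d+1)/(d-1)$. The function may be discontinuous. We apply this to binary regression with uniform design and probabilities bounded away from $0$ and $1$. With uniform directions and any fixed budget, the BSP-Tree posterior attains the minimax $L^2$ rate of this class: $n^{-2/7}$ up to a logarithm in the plane, and $n^{-1/(d+1)}$ up to $n^{o(1)}$ for $d\ge3$. For Lipschitz functions of bounded elastica energy it attains the minimax rate $n^{-2/(d+5)}$ up to a logarithm. Conversely, at every $C^2$ function with a non-degenerately curved level set, no posterior on a single convex partition with independent Beta priors for the block values contracts faster than $n^{-2/(d+5)}$. With boundedly many cut directions, as in the Mondrian process, none contracts faster than $n^{-1/(d+2)}$.

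## 1 Introduction

Many models in machine learning divide a space into blocks and describe the data in each block by one parameter. The Mondrian process [25] is the standard self-consistent prior for such divisions, and it cuts only parallel to the axes. The BSP-Tree process of Fan, Li and Sisson [10] keeps self-consistency while allowing every direction, and it performed better in their experiments.

The size of this improvement, and the functions for which it occurs, are not understood. The survey [9] lists posterior concentration for these processes as an open problem, and [10] asks how the budget and the direction weights should be learned. Existing theory offers little reason to expect a general gain. Rates for trees with constant leaves usually stop improving at $n^{-1/(d+2)}$, the rate for Lipschitz functions, and axis-aligned cuts already achieve it.

To address this, we identify function classes on which the BSP-Tree posterior is nearly optimal. They constrain how each level set bends and how large it is. Our main class places no constraint on the spacing of the level sets, so it contains smooth functions, curved edges and singular staircases together. The key geometric fact is that disjoint, nearly flat hypersurfaces can all be followed by one family of non-crossing hyperplanes. Cutting along this family reproduces the curvature bound inside the new blocks, after an affine change of coordinates. The construction can therefore be repeated recursively.

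Further, we show that the gain is typical among smooth functions. At every $C^2$ function with a non-degenerately curved level set, the BSP-Tree posterior reaches accuracy $\varepsilon$ with about $\varepsilon^{-(d+5)/2}$ observations. The Mondrian posterior needs at least order $\varepsilon^{-(d+2)}$, whatever its budget. All statistical results are for the binary label model of Section 3.1.

## 2 Related Work

The BSP-Tree process and its extension to higher dimensions [11] are instances of the STIT tessellations of Nagel and Weiss [20], as observed in [22]. Trees and forests built from these processes have minimax rates on Hölder classes [19, 23], with partitions drawn independently of the labels. Oblique cuts have been analysed for multi-index and ridge structure [21, 3]. For Bayesian trees, Ročková and van der Pas [24] obtain contraction rates for Hölder smoothness at most one. Heo and Jeong [14] treat sums of individually rotated trees and separate them from axis-aligned sums. Our separation needs neither a low-dimensional index nor a preferred coordinate frame.

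In approximation theory, adaptive dyadic partitions give the order $N^{-1/d}$ [1], which in the plane extends to functions of bounded variation [5]. Kochurov [15] and Davydov [6] found that convex blocks give $N^{-2/(d+1)}$ for twice differentiable functions. The closest result to ours is by Davydov, Kozynenko and Skorokhodov [7], who prove this order on the Sobolev space $W^2_1$ in $L^q$ for $q\le(d+1)/(d-1)$. Their blocks are parallel slices of small cubes, and their proof uses the full Hessian. We borrow the idea of slicing cubes, but assume a bound only on the part of the Hessian tangent to the level sets. This calls for non-parallel slices and an affine recursion. Our result does not include their endpoint value of $q$.

Wedgelets [8] and curvelets [2] use oriented elements to represent smooth edges. Integrated curvature of all level sets is an established regularizer in imaging [4] and supervised learning [17]. For $d\ge3$ we control all principal curvatures, whereas [17] uses the mean curvature.

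## 3 The BSP-Tree Model and Level-Set Curvature

Let $d\ge2$, and let $B_r$ be the open ball of radius $r$ about the origin. The domain $\Box\subset B_1$ is a convex polytope with the origin in its interior, and $\|\cdot\|_q$ is the norm of $L^q(\Box)$. A *BSP partition* of a convex set is obtained by repeatedly cutting one block with a hyperplane. We write
$$E_N(f)_q=\inf\|f-g\|_q ,$$
where $g$ ranges over the step functions on BSP partitions with at most $N$ blocks. "Smooth" means $C^\infty$. The constants $c,C>0$ may change from line to line and never depend on $n$, $N$ or a mesh size $h$.

### 3.1 Generation of the partition and the labels

Fix a budget $\tau>0$, parameters $\alpha_0,\beta_0>0$, and an even finite measure $\omega$ on the unit sphere. The prior $\Pi$ and the data are generated as follows.

1. Starting from $\Box$, cut each block independently by the hyperplanes $\{x\cdot u=t\}$ that meet it, at rate $\omega(du)\,dt$. Stop at time $\tau$, with partition $\boxplus$.
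2. Sample independent values $\phi_K\sim\mathrm{Beta}(\alpha_0,\beta_0)$, and put $f=\sum_{K\in\boxplus}\phi_K\mathbf 1_K$.
3. Independently for $i=1,\dots,n$, sample $X_i$ uniformly on $\Box$ and $Y_i\sim\mathrm{Bernoulli}(f(X_i))$.

We call $\omega$ *spread* if, for some fixed $c,k>0$, every spherical cap of radius $\gamma\le1$ has mass at least $c\gamma^k$. The uniform measure is spread, and so is the mixture of uniform and axis-aligned directions in [10].

We study the posterior $\Pi(\cdot\mid D_n)$ when the data $D_n$ come from a function $f_0:\Box\to[b,1-b]$, with $b\in(0,1/2)$ fixed.

### 3.2 Curvature definitions and notations

For a smooth $f$, let
$$\kappa_f(x)=\max\left\{\frac{|v^\top D^2f(x)v|}{|\nabla f(x)|}:\ |v|=1,\ v\perp\nabla f(x)\right\},$$
with $\kappa_f=0$ at critical points. This is the largest absolute principal curvature of the level set through $x$. For $p=1,2$ define
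$$V_p(f)=\int_{B_2}(1+\kappa_f^p)|\nabla f|\,dx=\int_{\mathbb R}\int_{\{f=t\}\cap B_2}(1+\kappa_f^p)\,d\mathcal H^{d-1}\,dt ,$$
where the second form is the coarea formula. We use two classes.

- The **total curvature class** $\mathcal C(R)$ consists of the $L^1(\Box)$ limits of smooth $f:B_2\to[b,1-b]$ with $V_1(f)\le R$.
- The **elastica class** $\mathcal E(R)$ consists of the $L^1(\Box)$ limits of such $f$ with $V_2(f)\le R$ and $\sup_{B_2}|\nabla f|\le R$.

Since $\kappa_f|\nabla f|\le\|D^2f\|$, the $W^2_1$ norm controls $V_1$. The converse fails: $\mathcal C(R)$ contains discontinuous functions (Section 5).

### 3.3 Non-crossing cuts along the level sets

Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $P:\mathbb R\to\mathbb R^{d-1}$ be $\frac12$-Lipschitz. For $|y|\le1$, the map $s\mapsto s+P(s)\cdot y$ has difference quotients in $[\frac12,\frac32]$. Hence exactly one of the hyperplanes
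$$H_s=\{z=s+P(s)\cdot y\}$$
passes through each $x\in B_1$. We call its parameter $s(x)$.

The quantity $V_1$ does not directly control how the normal turns from one level set to the next. The next result recovers this control from the fact that level sets cannot cross (proof in Appendix A).

**Proposition 1.** *There are $L,C$, depending only on $d$, with the following property. For every smooth $f$ on $B_L$ there are orthonormal coordinates $(y,z)$, a $\frac12$-Lipschitz map $P$ with $|P|\le2\sqrt d$, and a measurable $\Theta:B_1\to[0,\infty]$ such that*
$$|\nabla_yf+P(s(x))\,\partial_zf|\le\Theta\,|\nabla f|\quad\text{a.e. on }B_1,\tag{1}$$
$$\int_{B_1}\Theta^p|\nabla f|\le C\int_{B_L}\kappa_f^p|\nabla f|,\qquad p=1,2.\tag{2}$$

The left side of (1) measures the variation of $f$ along the cuts $H_s$.

### 3.4 Approximation by a single tree

Slicing cubes of diameter $h$ along these hyperplanes gives blocks of thickness about $h^2$. Repeating the step inside the blocks where $f$ still varies strongly gives our main approximation result (proof in Appendix B).

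**Theorem 1.** *Let $f$ be smooth on $B_2$, let $N\ge1$, and let $1\le q<(d+1)/(d-1)$. Then*
$$E_N(f)_q\le C(d,q)\,N^{-2/(d+1)}\,V_1(f),\tag{3}$$
$$E_N(f)_2\le C(d)\,N^{-2/(d+1)}\Big(V_2(f)\sup_{B_2}|\nabla f|\Big)^{1/2}.\tag{4}$$

The map $f\mapsto E_N(f)_q$ is continuous in $L^q$. Thus (3) holds on $\mathcal C(R)$ and (4) holds on $\mathcal E(R)$, with $R$ as the last factor.

## 4 Contraction of the BSP-Tree Posterior

A fixed budget gives enough prior mass to every finite tree for approximation rates to transfer to the posterior (proof in Appendix C).

**Proposition 2.** *Let $\omega$ be spread and $n\ge3$. Suppose $N\ge1$ and $\varepsilon\le1$ satisfy $E_N(f_0)_2\le\varepsilon$ and $N\log n\le n\varepsilon^2$. Then, with $C$ independent of $f_0$ and $\varepsilon$,*
$$\mathbb E_{f_0}\,\Pi\big(\|f-f_0\|_2>C\varepsilon\sqrt{\log n}\ \big|\ D_n\big)\le\frac{C}{n\varepsilon^2}.$$

We say that the posterior *contracts at rate $\varepsilon_n$* on a class if, for some $C$, the quantity $\mathbb E_{f_0}\Pi(\|f-f_0\|_2>C\varepsilon_n\mid D_n)$ tends to zero uniformly on the class. Combining Theorem 1 and Proposition 2 gives the upper bounds below (proof in Appendix D).

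**Theorem 2.** *Fix any $\tau>0$, any spread $\omega$ and any $R>0$.*

*(a) On $\mathcal C(R)$, the posterior contracts at rate $n^{-2/7}\log n$ if $d=2$. If $d\ge3$, it contracts at rate $n^{-1/(d+1)+\zeta}$ for every $\zeta>0$.*

*(b) On $\mathcal E(R)$, it contracts at rate $n^{-2/(d+5)}\log n$. The same holds on every $C^2(\Box)$-bounded set of functions with values in $[b,1-b]$.*

*(c) The exponents for $\mathcal C(R)$ and $\mathcal E(R)$ are minimax. Put $r=\min\{2/(d+5),1/(d+1)\}$ for $\mathcal C(R)$, and $r=2/(d+5)$ for $\mathcal E(R)$. For large $n$ and every estimator $\hat f$, some $f_0$ in the class satisfies $\mathbb P_{f_0}(\|\hat f-f_0\|_2\ge cn^{-r})\ge c$.*

**Comparison with other partition priors.** Call $f_0\in C^2(\Box)$ *curved* if, at some interior point, $\nabla f_0\ne0$ and all principal curvatures of the level set are non-zero. The next bounds hold at each such function (proof in Appendix E).

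**Theorem 3.** *Let $f_0:\Box\to[b,1-b]$ be curved. Replace Step 1 by an arbitrary prior on finite partitions of $\Box$ into convex polytopes. For every data set and every $\delta>0$,*
$$\Pi(\|f-f_0\|_2\le\delta\mid D_n)\le C\big(\delta+\sqrt{n\delta^{(d+5)/2}}\big).\tag{5}$$
*If the facets of each partition have at most $J$ normal directions, which may be random, then*
$$\Pi(\|f-f_0\|_2\le\delta\mid D_n)\le C_J\big(\delta+\sqrt{n\delta^{d+2}}\big).\tag{6}$$
*The constants depend on $f_0$, but not on the partition prior or the data.*

Thus $2/(d+5)$ is the exact contraction exponent of the BSP-Tree posterior at every curved function. No hyperprior on $\tau$ or $\omega$ improves it. The Mondrian process, a randomly rotated Mondrian process and a regular grid all have exponent at most $1/(d+2)$. These bounds concern posterior draws of one partition. They make no claim about posterior means or sums of trees.

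## 5 Applications

**Case 1: a partition.** If $f_0$ is a step function on a fixed BSP partition, Proposition 2 gives the rate $n^{-1/2}\log n$.

**Case 2: a nonlinear index with an arbitrary monotone link.** Let $g$ be smooth and free of critical points near $\overline{B_2}$, and let $\psi:\mathbb R\to[b,1-b]$ be monotone. If $\psi$ is smooth, then
$$V_1(\psi\circ g)=\int|\psi'(t)|\int_{\{g=t\}\cap B_2}(1+\kappa_g)\,d\mathcal H^{d-1}\,dt\le R(g),$$
with $R(g)$ independent of $\psi$. Every monotone link is a pointwise limit of smooth monotone links. Hence Theorem 2(a) covers $\psi\circ g$ even when $\psi$ has a dense set of jumps or is a Cantor function.

**Case 3: a smooth function.** For small $c>0$, the function $f_0(x)=\frac12+c|x|^2$ is curved and lies in both $\mathcal C(R)$ and $\mathcal E(R)$. By (6), the Mondrian posterior misses the minimax rate of both classes by a power of $n$, in every dimension $d\ge2$.

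## 6 Conclusions

One oblique tree with constant leaves can exploit the curvature of level sets without any regularity of their spacing. In binary regression, this makes the BSP-Tree posterior nearly minimax on the total curvature and elastica classes. The budget and a spread direction measure need no tuning to reach these exponents, while a bounded number of directions cannot reach them.

Two questions remain open: (1) whether the logarithms, and the factor $n^\zeta$ for $d\ge3$, can be removed; (2) whether a practical sampler, such as the C-SMC method of [10], attains the rates proved here for the exact posterior.

## A Proof of Proposition 1

Put $r=160\sqrt d$, $L=16r+2$ and $\nu=\nabla f/|\nabla f|$. Let $A$ be the set of $x\in B_1$ for which $f(x)$ is a regular value of $f$. By Sard's theorem and the coarea formula, $\nabla f=0$ almost everywhere on $B_1\setminus A$. We set $\Theta=0$ there.

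**Paths in a level set.** Fix a unit vector $e$, and write $x=(y,z)$ with $y\in e^\perp$ and $z=x\cdot e$. On the open set $O_e=\{x\in B_L:|\partial_zf|>|\nabla f|/4\}$ define
$$G=-\nabla_yf/\partial_zf,\qquad Z_v=(v,\,G\cdot v)\quad(v\in e^\perp).$$
The field $Z_v$ is tangent to the level sets, and $|Z_v|\le4|v|$. The field $(\partial_zf)Z_v=(v\,\partial_zf,\,-v\cdot\nabla_yf)$ has zero divergence. Hence the local flow of $Z_v$ preserves the measure $|\partial_zf|\,dx$.

Let $A_e=\{x\in A:|\nu\cdot e|\ge\frac12\}$. At $x\in A_e$, the tangent hyperplane of the level set is the graph of
$$\ell_x(y)=a_x+G(x)\cdot y,\qquad |G(x)|\le2,\quad |a_x|=\frac{|x\cdot\nu|}{|e\cdot\nu|}\le2 .$$

For $|v|,|w|\le2r$, start at $x\in A_e$ and follow $Z_v$ for unit time and then $Z_w$ for unit time, for as long as the solution exists in $O_e$. Let $I(x,v,w)$ be the time integral of $\kappa_f$ along this path.

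The speed is at most $8r$. So the path stays in a compact part of a regular level set, and $\nu$ changes along it by at most $8rI$. If $I<1/(32r)$, then $|\nu\cdot e|\ge\frac12-8rI>\frac14$. The path then stays in a compact subset of $O_e$ and exists up to time $2$. Since $G$ is a Lipschitz function of $\nu$ there, it changes by at most $CI$. Integrating, we get
$$|z-\ell_x(y)|\le CI\quad\text{along the whole path, whenever } I<1/(32r).\tag{7}$$
Define $\Theta_e(x)=\iint_{|v|,|w|\le2r}I(x,v,w)\,dv\,dw$.

**Lemma 1.** *For $p=1,2$ and all $x,x'\in A_e$,*
$$\int_{A_e}\Theta_e^p|\nabla f|\le C\int_{B_L}\kappa_f^p|\nabla f|,\tag{8}$$
$$|G(x)-G(x')|\le\frac4r|a_x-a_{x'}|+C_1\big(\Theta_e(x)+\Theta_e(x')\big),\tag{9}$$
*where $C,C_1$ depend only on $d$.*

**Proof.** For fixed $v,w$ and a fixed time, the position on the path is an injective function of $x$ that preserves $|\partial_zf|\,dx$, wherever it is defined. Jensen's inequality and Fubini's theorem give
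$$\int_{A_e}I(x,v,w)^p|\partial_zf|\,dx\le2^p\int_{B_L}\kappa_f^p|\nabla f|.$$
Integrating over $v,w$ and using $|\nabla f|\le2|\partial_zf|$ on $A_e$ proves (8).

For (9), put $\alpha=|G(x)-G(x')|$. We may assume that $\alpha>\frac4r|a_x-a_{x'}|$. With $m=(G(x)-G(x'))/\alpha$, consider
$$D_\pm=\{y\in e^\perp:\ |y|\le r,\ \pm m\cdot y\ge r/2\}.$$
The difference $\ell_x-\ell_{x'}$ is at least $\alpha r/4$ on $D_+$ and at most $-\alpha r/4$ on $D_-$.

For $(y_+,y_-)\in D_+\times D_-$, take the paths from $x$ and from $x'$ whose projections go first to $y_+$ and then to $y_-$. For each starting point, the change of variables from $(y_+,y_-)$ to $(v,w)$ has unit Jacobian, and $|v|,|w|\le2r$. By averaging, there is a pair for which the two curvature integrals satisfy
$$I+I'\le C\big(\Theta_e(x)+\Theta_e(x')\big).$$

If $I+I'\ge1/(32r)$, then (9) follows from $\alpha\le4$. Otherwise (7) applies to both paths. Their second legs solve the same differential equation and have the same projection at every time. By uniqueness of solutions, they either coincide or never meet. Their height difference therefore cannot be positive over $y_+$ and negative over $y_-$. By (7), this forces $\alpha r/4\le C(I+I')$. ∎

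**Choosing the coordinates.** Let $\mathcal N$ be a finite $\frac1{10}$-net of the unit sphere. Put
$$\Theta_*=\sum_{e\in\mathcal N}\Theta_e\mathbf 1_{A_e},\qquad A'=\{x\in A:\Theta_*(x)\le1/(10C_1)\}.$$
If $A'$ is empty, take any coordinates and $P=0$.

Otherwise let $x,x'\in A'$, and orient their normals to have non-negative inner product. The bisector has inner product at least $1/\sqrt2$ with both, so $x,x'\in A_e$ for some $e\in\mathcal N$. The unit normal $(-G,1)/\sqrt{1+|G|^2}$ is a $1$-Lipschitz function of $G$. By (9), the two normals are within $16/r+2/10\le3/10$ of each other.

Now fix $e\in\mathcal N$ within $\frac1{10}$ of the normal at one point of $A'$. Every normal on $A'$ is within $\frac4{10}$ of $\pm e$, so $A'\subset A_e$. We use the coordinates given by this $e$.

**Choosing the hyperplanes.** Inequality (9) is a pointwise bound of Hajłasz type [13], and we apply McShane's extension formula [18] to it. For $i=1,\dots,d-1$, let $P_i(s)$ be the truncation to $[-2,2]$ of
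$$\inf_{x\in A'}\Big\{G_i(x)+C_1\Theta_*(x)+\frac4r|s-a_x|\Big\}.$$
Then $|P|\le2\sqrt d$, and $P$ has Lipschitz constant at most $4\sqrt d/r\le\frac12$. By (9),
$$|P_i(a_x)-G_i(x)|\le C_1\Theta_*(x)\qquad(x\in A').$$

For $x=(y,z)\in A'$ we have $s(x)+P(s(x))\cdot y=z=a_x+G(x)\cdot y$. Since $s\mapsto s+P(s)\cdot y$ has difference quotients at least $\frac12$, it follows that $|s(x)-a_x|\le2|G(x)-P(a_x)|$. Therefore
$$|\nabla_yf+P(s(x))\partial_zf|=|P(s(x))-G(x)|\,|\partial_zf|\le C\Theta_*|\nabla f|.$$
On $A\setminus A'$ the left side is at most $(1+2\sqrt d)|\nabla f|$, which is again at most $C\Theta_*|\nabla f|$. Taking $\Theta=C\Theta_*$ proves (1), and (8) proves (2). ∎

## B Proof of Theorem 1

**Lemma 2.** *There are $h_0,C$, depending only on $d$, with the following property. For $0<h\le h_0$ and smooth $f$ on $B_2$, there is a BSP partition of $B_1$ into at most $Ch^{-(d+1)}$ blocks $K$, with affine maps $T_K$ such that*
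$$K\subset T_K(B_1),\quad T_K(B_2)\subset B_2,\quad\|DT_K\|\le Ch,\quad|\det DT_K|=3h^{d+1},$$
$$\sum_KV_1(f\circ T_K)\le Ch^{1-d}\,V_1(f),\tag{10}$$
$$\sum_K\int_{B_2}|\nabla(f\circ T_K)|^2\le Ch^{3-d}\,V_2(f)\sup_{B_2}|\nabla f|.\tag{11}$$

**Proof.** Put $\rho=20+8\sqrt d$. First cut $B_1$ along a grid of cubes of diameter $h$. Let $Q$ be a cube meeting $B_1$, with centre $x_Q$. For small $h_0\le1$, the balls $B(x_Q,L\rho h)$ lie in $B_2$. They have bounded overlap.

Apply Proposition 1 to $f(x_Q+\rho h\,\cdot)$ and scale back. In orthonormal coordinates centred at $x_Q$, we obtain hyperplanes $H_s=\{z=s+P(s)\cdot y\}$, where $|P|\le2\sqrt d$ and $P$ is $(2\rho h)^{-1}$-Lipschitz. Inequality (1) holds on $B(x_Q,\rho h)$ with a function $\Theta_Q$ satisfying
$$\int_{B(x_Q,\rho h)}\Theta_Q^p|\nabla f|\le Ch^p\int_{B(x_Q,L\rho h)}\kappa_f^p|\nabla f|.\tag{12}$$

Cut $Q\cap B_1$ along the hyperplanes $H_{s_j}$, where $s_j=jh^2$ and $j\in\mathbb Z$. They do not cross in $Q$, and $|s(x)|\le Ch$ there. This gives at most $C/h$ blocks $K=\{x\in Q\cap B_1:s_j\le s(x)<s_{j+1}\}$. For a non-empty block set, in the same coordinates,
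$$T_K(y,z)=\big(hy,\ s_j+hP(s_j)\cdot y+3h^2z\big).$$
On $K$ we have $|y|\le h/2$ and $0\le z-s_j-P(s_j)\cdot y\le\frac32h^2$, so $K\subset T_K(B_1)$. The determinant is as stated, and $\|DT_K\|\le(4+2\sqrt d)h$. Since $T_K(B_2)$ meets $Q$, it lies in $B(x_Q,\rho h)$.

On $T_K(B_2)$ we have $|z-s_j-P(s_j)\cdot y|\le6h^2$, and hence $|s(x)-s_j|\le12h^2$. This has two consequences. The sets $T_K(B_2)$ have bounded overlap, and $|P(s(x))-P(s_j)|\le h$ on $T_K(B_2)$. By (1), almost everywhere on this set,
$$|DT_K^\top\nabla f|\le h|\nabla_yf+P(s_j)\partial_zf|+3h^2|\partial_zf|\le(h\Theta_Q+4h^2)|\nabla f|.$$
Change variables, sum over the blocks and use (12). For $p=1,2$ this gives
$$\sum_K\int_{B_2}|\nabla(f\circ T_K)|^p\le Ch^{2p-(d+1)}\,V_p(f)\sup_{B_2}|\nabla f|^{p-1}.$$
This proves (11) and bounds the gradient term in (10).

For the curvature term, let $g=f\circ T_K$. If $v\perp\nabla g$, then $DT_Kv\perp\nabla f$ at the corresponding point. Also $v^\top D^2g\,v=(DT_Kv)^\top D^2f\,(DT_Kv)$. Hence
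$$\kappa_g|\nabla g|\le Ch^2\,(\kappa_f|\nabla f|)\circ T_K .$$
A change of variables and the bounded overlap complete (10). ∎

**Proof of (4).** On each block $K$, use the mean of $f$ over $T_K(B_2)$. By the Poincaré inequality on $B_2$ and (11), the squared $L^2$ error is at most
$$Ch^{d+1}\sum_K\int_{B_2}|\nabla(f\circ T_K)|^2\le Ch^4\,V_2(f)\sup_{B_2}|\nabla f|.$$
Take $h$ of order $N^{-1/(d+1)}$. For bounded $N$, the Poincaré inequality with a single block suffices.

**Proof of (3).** We may assume $0<V_1(f)<\infty$. We follow the adaptive refinement principle of [1], with Lemma 2 in place of dyadic subdivision.

*Refining a block.* Each block $K$ carries an affine map $T_K$ with $K\subset T_K(B_1)$ and $T_K(B_2)\subset B_2$. The root is $B_1$ with the identity map. To refine $K$ with mesh $h$, apply Lemma 2 to $f\circ T_K$, transport the partition by $T_K$, and intersect it with $K$. The children carry the composed maps. Define
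$$w_K=|\det DT_K|^{1/q}\,V_1(f\circ T_K),\qquad\mu=\frac{d+1}q-(d-1)>0 .$$
By (10), the weights of the children sum to at most $C_2h^\mu w_K$.

Fix a mesh $\eta=\eta(d,q)\le h_0$ so small that $C_2\eta^\mu\le\frac12$ and the maps of Lemma 2 contract by at least one half. Under indefinitely repeated refinement with mesh $\eta$, the weights of $K$ and all its descendants sum to at most $2w_K$.

*The error on one block.* Let $m_K$ be the mean of $f$ over $T_K(B_2)$. For a child $K'$ with mesh $\eta$, the set $T_{K'}(B_2)$ fills a fixed fraction of $T_K(B_2)$. The $L^1$ Poincaré inequality gives $|m_{K'}-m_K|\le CV_1(f\circ T_K)$.

Along the chain of blocks containing a point $x$, the sets $T_{K'}(B_2)$ shrink to $x$, so the means converge to $f(x)$. Summing over $K$ and all its descendants $K'$, we obtain
$$|f-m_K|\le C\sum_{K'}V_1(f\circ T_{K'})\mathbf 1_{K'}\quad\text{on }K.$$
Since $|K'|\le C|\det DT_{K'}|$, Minkowski's inequality gives
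$$\|f-m_K\|_{L^q(K)}\le C\sum_{K'}w_{K'}\le Cw_K.\tag{13}$$
Applied to the root, this proves (3) for bounded $N$.

*Stopping the tree.* Refine the root once with a mesh $h\le h_0$, and put $S=C_2h^\mu V_1(f)$. Afterwards, refine a block with mesh $\eta$ whenever $w_K>Sh^{d+1}$.

The weights of all possible blocks below the root sum to at most $2S$. So at most $2h^{-(d+1)}$ of them are refined, each into a bounded number of children. The final BSP partition has at most $Ch^{-(d+1)}$ blocks, all of weight at most $Sh^{d+1}$. By (13), its $L^q$ error is at most
$$Ch^{-(d+1)/q}\,Sh^{d+1}=Ch^2V_1(f).$$
Take $h$ of order $N^{-1/(d+1)}$ and restrict the partition to $\Box$. ∎

## C Proof of Proposition 2

**A tree representation.** Let $\Lambda=\omega(du)\,dt$ on $\mathbb S^{d-1}\times[-1,1]$, with total mass $\lambda$. Grow an ordered binary tree in which every leaf splits at rate $\lambda$. Give each internal node an independent pair $(u,t)$ with law $\Lambda/\lambda$, and send $x$ to the left child when $x\cdot u<t$.

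A hyperplane that misses a block leaves it unchanged and creates an empty leaf. So the non-empty leaves form the BSP-Tree process. Give all leaves independent Beta values.

At time $\tau$, the number of leaves is geometric with parameter $e^{-\lambda\tau}$. Given that it equals $N$, the tree arises by splitting a uniformly chosen leaf $N-1$ times. Each ordered tree with $N$ leaves then has probability at least $1/(N-1)!$.

**Lemma 3.** *Take a tree with $N$ leaves and values in $[0,1]$. If every $u$, every $t$ and every leaf value moves by at most $\gamma$, the function changes by at most $CN\gamma$ in $L^1(\Box)$.*

**Proof.** A point changes its leaf only if $|x\cdot u-t|\le2\gamma$ at some original node. Such points have total volume at most $CN\gamma$. ∎

We now follow the method of Ghosal, Ghosh and van der Vaart [12]. Note that $N\le n$ and $n\varepsilon^2\ge1$.

**Prior mass.** Choose a BSP step function with at most $N$ blocks within $2\varepsilon$ of $f_0$, and truncate it to $[b,1-b]$. Put $\gamma=b/(2n^2)$. Since $\omega$ is spread, the prior produces the same ordered tree, with all parameters within $\gamma$, with probability at least $e^{-CN\log n}\ge e^{-Cn\varepsilon^2}$.

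By Lemma 3, the resulting $f$ satisfies $\|f-f_0\|_2\le C\varepsilon$. It also has values in $[b/2,1-b/2]$. So the log-likelihood ratio of $f_0$ to $f$ for one observation has mean and second moment at most $C\varepsilon^2$. By the Jensen and Chebyshev inequalities [12, Lemma 8.1], the marginal likelihood divided by the likelihood of $f_0$ is at least $e^{-C_3n\varepsilon^2}$, outside an event of probability $C/(n\varepsilon^2)$.

**Tests.** Let $\mathcal S$ be the set of functions given by trees with at most $\lceil C_4n\varepsilon^2\rceil$ leaves. For large $C_4$, the geometric tail gives $\Pi(\mathcal S^c)\le e^{-(C_3+1)n\varepsilon^2}$.

There are at most $4^k$ ordered trees with at most $k$ leaves. Discretizing their parameters with mesh $n^{-2}$ and using Lemma 3, we cover $\mathcal S$ by $\exp(Cn\varepsilon^2\log n)$ balls of $L^1$ radius $C/n$. The Hellinger distance $d_H$ between the laws of one observation satisfies
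$$c\|f-g\|_2\le d_H(f,g)\le C\|f-g\|_1^{1/2}.$$
Hence, for $\bar\varepsilon=C_5\varepsilon\sqrt{\log n}$ with $C_5$ large, $\mathcal S$ is covered by $e^{n\bar\varepsilon^2}$ Hellinger balls of radius $\bar\varepsilon$.

Under this covering bound, the Le Cam–Birgé theorem [12, Theorem 7.1] provides a test of $f_0$ against $\{f\in\mathcal S:d_H(f,f_0)>M\bar\varepsilon\}$ with both error probabilities at most $e^{-n\bar\varepsilon^2}$. Here $M$ is universal. By Fubini's theorem, the expected posterior mass of $\{d_H(f,f_0)>M\bar\varepsilon\}$ is at most
$$\frac C{n\varepsilon^2}+e^{-n\bar\varepsilon^2}+e^{C_3n\varepsilon^2}\big(e^{-n\bar\varepsilon^2}+\Pi(\mathcal S^c)\big)\le\frac{C'}{n\varepsilon^2}.\qquad∎$$

## D Proof of Theorem 2

**Upper bounds.** Suppose $E_N(f_0)_2\le CN^{-a}$ for all $N$, uniformly on a class. Proposition 2, with $N$ of order $(n/\log n)^{1/(2a+1)}$, gives contraction at rate $n^{-a/(2a+1)}\log n$. It remains to find $a$.

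- On $\mathcal C(R)$ with $d=2$, inequality (3) allows $q=2$ and gives $a=2/3$.
- On $\mathcal C(R)$ with $d\ge3$, every admissible $q$ is less than $2$. After truncating the approximant $g$ to $[0,1]$, we have $\|f_0-g\|_2^2\le\|f_0-g\|_q^q$. So $a=q/(d+1)$. As $q\uparrow(d+1)/(d-1)$, the exponent $a/(2a+1)$ tends to $1/(d+1)$.
- On $\mathcal E(R)$, inequality (4) gives $a=2/(d+1)$.
- On a $C^2$-bounded set we use Davydov's construction [6]. Cut each grid cube of diameter $h$ into parallel slices of width $h^2$, orthogonal to the gradient at one of its points in $\Box$. By Taylor's theorem, $f_0$ oscillates by $O(h^2)$ on each slice. So again $a=2/(d+1)$.

This proves (a) and (b).

**Lower bounds.** Consider functions $f_\sigma:\Box\to[b,1-b]$, $\sigma\in\{0,1\}^m$, where different coordinates of $\sigma$ act on disjoint sets. Suppose that flipping one coordinate changes $f_\sigma$ by $\Delta\le C/n$ in squared $L^2$ norm. The corresponding laws of $D_n$ then have bounded Kullback–Leibler divergence.

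By Assouad's lemma [26, Theorem 2.12], every estimator of $\sigma$ has expected Hamming error at least $cm$ for some $\sigma$. This error is at most $m$, so it is at least $cm/2$ with probability at least $c/2$. Projecting $\hat f$ onto the family, we find a $\sigma$ with
$$\mathbb P_{f_\sigma}\big(\|\hat f-f_\sigma\|_2^2\ge cm\Delta\big)\ge c.\tag{14}$$

*First family.* Take a non-zero smooth $\psi\ge0$ supported in $(0,1)^d$, with $|\partial_z\psi|\le\frac12$. Put $\Psi_\sigma=\sum_k\sigma_k\psi(\cdot-k)$ and
$$f_\sigma(y,z)=\tfrac12+c_0\big(z+h^2\Psi_\sigma(y/h,\,z/h^2)\big).$$
The sum runs over the $m\asymp h^{-(d+1)}$ indices $k\in\mathbb Z^d$ whose rescaled boxes lie in $\Box$.

We have $c_0/2\le\partial_zf_\sigma\le3c_0/2$ and $|\nabla_yf_\sigma|\le Cc_0h$. So every unit vector tangent to a level set has $z$-component $O(h)$. The second derivatives of types $yy$, $yz$ and $zz$ are $O(c_0)$, $O(c_0/h)$ and $O(c_0/h^2)$. Hence $\kappa_{f_\sigma}\le C$, and $f_\sigma\in\mathcal C(R)\cap\mathcal E(R)$ for small $c_0$.

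Here $\Delta\asymp h^{d+5}$. With $h=n^{-1/(d+5)}$, (14) gives the lower bound $n^{-2/(d+5)}$ for both classes.

*Second family.* We use the boundary perturbations of [16]. With $\Psi_\sigma$ now built from $m\asymp h^{-(d-1)}$ bumps in $d-1$ variables, placed so that the perturbed regions lie in $\Box$, put
$$f_\sigma=\tfrac12+c_0\mathbf 1\{z>h^2\Psi_\sigma(y/h)\}.$$
Replace the indicator by a smooth increasing $[0,1]$-valued function of $z-h^2\Psi_\sigma(y/h)$. The level sets are then translates of a graph with uniformly bounded slope and curvature, so $V_1\le Cc_0$ by the coarea formula. Passing to the limit gives $f_\sigma\in\mathcal C(R)$ for small $c_0$.

Here $\Delta\asymp h^{d+1}$. With $h=n^{-1/(d+1)}$, (14) gives the lower bound $n^{-1/(d+1)}$. This proves (c). ∎

## E Proof of Theorem 3

The next lemma is related to the saturation argument of [6], which assumes a definite Hessian.

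**Lemma 4.** *Let $f_0$ be curved. For every finite partition of $\Box$ into convex polytopes there is a cube $D\subset\Box$, of size independent of the partition, with the following property. If $K$ is a block with $|K\cap D|>0$, and $|f_0-\phi|$ has mean at most $\sigma$ on $K\cap D$ for some constant $\phi$, then*
$$|K\cap D|\le C\sigma^{(d+1)/2}.$$
*For partitions with at most $J$ normal directions, the same holds with the bound $C_J\sigma^d$ and a size of $D$ depending also on $J$.*

**Proof.** Let $D\subset\Box$ be any cube and $F=K\cap D$. John's theorem gives an affine map $T$ with $T(B_1)\subset F\subset T(\overline{B_d})$. Fix a smooth probability density $\chi$ with compact support in $B_1$, and put
$$g=\int\chi\,(\nabla f_0)\circ T,\qquad M=\int\chi\,(D^2f_0)\circ T .$$
Integration by parts gives
$$|DT^\top g|+\|DT^\top M\,DT\|\le C\int_{B_1}|f_0\circ T-\phi|\le C\sigma.\tag{15}$$

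*General partitions.* Write
$$W(M,g)=\det\begin{pmatrix}M&g\\ g^\top&0\end{pmatrix}.$$
For $g\ne0$, this equals $-|g|^2$ times the determinant of the quadratic form $M$ on $g^\perp$. So $W(D^2f_0,\nabla f_0)\ne0$ at the point $x_0$ where $f_0$ is curved.

Take $D$ to be a cube about $x_0$ so small that $|W(M,g)|\ge c$ for all averages $(M,g)$ over $D$. Since $W$ is homogeneous of degree $d+1$, (15) yields
$$c\,(\det DT)^2\le|W(DT^\top M\,DT,\ DT^\top g)|\le C\sigma^{d+1}.$$
As $|F|\le C|\det DT|$, this proves the first bound.

*At most $J$ directions.* Intersect the blocks with axis-parallel cubes. The edges of the resulting polytopes have directions in a set $\mathcal W$ of at most $C_J$ unit vectors, determined by the partition.

The Gauss map of the level set is a local diffeomorphism at $x_0$. So the normals of $f_0$ on a small fixed neighbourhood of $x_0$ cover a spherical cap. Sufficiently thin bands about the great spheres $w^\perp$, $w\in\mathcal W$, have too little area to cover this cap. Hence some $x_1$ in that neighbourhood satisfies $|\nabla f_0(x_1)\cdot w|\ge2c_J$ for all $w\in\mathcal W$.

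Let $D$ be an axis-parallel cube about $x_1$ on which $\nabla f_0$ varies by at most $c_J$. By uniform continuity, its size can be chosen to depend only on $f_0$ and $J$. Then $|g\cdot w|\ge c_J$ for all $w\in\mathcal W$.

By (15), $|g\cdot(x-x')|\le C\sigma$ for all $x,x'\in F$. So every edge of $F$ has length at most $C_J\sigma$. The number of edges is bounded in terms of $J$ and $d$. Hence $\operatorname{diam}F\le C_J\sigma$, which proves the second bound. ∎

**Posterior spread of the block values.** Condition on the data and on the partition. Let the block $K$ contain $n_K$ observations. The log-likelihood of $\phi_K$ has second derivative at least $-Cn_K$ on $[b/4,1-b/4]$.

From any $\phi\in[b/2,1-b/2]$, move a distance up to $b/(4\sqrt{n_K+1})$ in a direction in which the derivative at $\phi$ is non-negative. The log-likelihood falls by at most a constant, and the Beta density stays bounded above and below. So the posterior density of $\phi_K$ is at most $C\sqrt{n_K+1}$ on $[b/2,1-b/2]$.

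**Completing the proof.** We may assume that $\delta$ is small, since (5) and (6) are otherwise trivial. Take $D$ from Lemma 4, put $\sigma=\delta\sqrt{2/|D|}$, and let $v$ be the corresponding volume bound.

If $\|f-f_0\|_2\le\delta$, then at least half of $D$ is covered by blocks for which $(\phi_K-f_0)^2$ has mean at most $\sigma^2$ on $K\cap D$. Each such block has $|K\cap D|\le v$. Its value $\phi_K$ is also within $\sigma$ of the mean of $f_0$ on $K\cap D$, an event of conditional probability at most $C\delta\sqrt{n_K+1}$. The Markov and Cauchy–Schwarz inequalities give
$$\Pi\big(\|f-f_0\|_2\le\delta\ \big|\ \boxplus,D_n\big)\le C\delta\sum_{K:\,|K\cap D|\le v}|K\cap D|\sqrt{n_K+1}\le C\delta\sqrt{1+nv}.$$
This bound is uniform in $\boxplus$, so it also holds after averaging over the posterior of the partition. Taking $v=C\delta^{(d+1)/2}$ gives (5), and taking $v=C_J\delta^d$ gives (6). ∎
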